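\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\brak}[1]{\langle\![#1]\!\rangle}
\newcommand{\Agt}{\mathsf{Agt}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\,\mathsf{U}\,}
\newcommand{\ga}{\triangleright}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sat}{\mathsf{Sat}}
\newcommand{\Cl}{\mathsf{Close}}
\newcommand{\res}{{\restriction}}
\newcommand{\s}[1]{\mathsf{#1}}

\title{Coalitional goal assignments without memory:\\ a trichotomy for satisfiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The operator $\brak{\gamma}$ of the Temporal Logic of Coalitional Goal Assignments (TLCGA) asks for one strategy profile in which every coalition $C$ enforces its own goal $\gamma(C)$. We study the logic obtained when this profile must be \emph{positional}, over concurrent game models of arbitrary cardinality. For every family $\F$ of coalitions that are allowed to have goals, we determine the degree of unsolvability of the satisfiability problem. It is decidable if $\F$ omits the grand coalition or contains no other non-empty coalition. In all remaining cases it is $\Sigma^2_1$-complete if the proper coalitions in $\F$ are pairwise disjoint, and equivalent to satisfiability in full second-order logic if two of them overlap. For the full language, these three cases occur with one, two, and at least three agents. In particular, there is a two-agent formula that is satisfiable if and only if the continuum hypothesis holds.
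\end{abstract}

\section{Introduction}

Enqvist and Goranko \cite{EG} introduced TLCGA as an extension of the Alternating-time temporal logic ATL \cite{AHK}. A goal assignment $\gamma$ gives each coalition a temporal goal. The formula $\brak{\gamma}$ states that the agents can agree on a strategy profile under which every coalition that keeps to the agreement attains its goal, whatever the others do. A leading example is the \emph{co-equilibrium}, where the goals belong to the individual agents and to the grand coalition $\Agt$. For strategies with memory, TLCGA is shown in \cite{EG} to be decidable and to have the finite model property.

That paper also defines a variant $\brak{\gamma}_0$, in which actions may depend only on the current state. The variant is used to show that memory matters and is then set aside. Yet it describes a natural kind of agreement: a rule book that tells every agent what to do in each situation, and that protects every coalition without any record of who has broken the rules. We therefore ask: \emph{how hard is it to reason about such agreements, and how does that depend on which coalitions have goals?}

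For ATL the question does not arise, because a single goal never needs memory. With several goals, two coalitions may need different actions from a common member at the same state, so a formula can detect that two paths meet. Our main finding is that this leads to undecidability only when the grand coalition can have a goal. In that case the way in which the other coalitions overlap determines the exact degree.

\paragraph{Main contributions.}
Let $\F$ be the family of coalitions that may have goals. We prove the following for the positional semantics. As in \cite{EG}, the sets of states and actions may have any cardinality.
\begin{itemize}
\item If $\Agt\notin\F$, satisfiability is decidable, however the coalitions overlap and however the operators are nested. Thus one additional agent who belongs to no coalition makes the whole language decidable.
\item If $\Agt\in\F$, and the other non-empty members of $\F$ are pairwise disjoint and there is at least one of them, satisfiability is $\Sigma^2_1$-complete. This covers the logic of co-equilibria for two or more agents.
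\item If $\Agt\in\F$ and two other members overlap, satisfiability is many-one equivalent to satisfiability in full second-order logic.
\item In the last two cases, satisfiability in finite models is undecidable too.
\end{itemize}

\paragraph{Related work and results.}
The validities of alternating-time logics with and without memory are compared in \cite{BJ}. The closest undecidability results concern ATL with strategy contexts. Its memoryless version is undecidable \cite{TW}, even on turn-based games \cite{LM}. Pshenitsyn \cite{Psh} recently proved that satisfiability in Strategy Logic, whose models are countable by definition, is computably isomorphic to true second-order arithmetic. In those logics a strategy stays in force under further strategy quantifiers. In TLCGA each operator discards all earlier choices and gives each coalition a single temporal operator as its goal, so those reductions are not available. A precedent for reducing full second-order logic to a propositional modal problem is Thomason's theorem on frame consequence \cite{Tho}.

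We borrow several techniques. Our cycle formulae simulate a restricted form of the binder of hybrid logic \cite{BS,Gor}. Models in which agents vote for goals, and a modular sum selects the outcome, are used in \cite{GvD,EG}. Our decision procedure makes a witness depend only on order types, an idea that goes back to Ramsey \cite{Ram}, and it follows eventualities along threads, as is usual for the $\mu$-calculus \cite{SE}.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the setting and states the classification. Section~\ref{sec:dec} proves decidability without the grand coalition. Section~\ref{sec:fo} encodes first-order structures in games, and Section~\ref{sec:pow} adds power sets. Section~\ref{sec:upper} proves the upper bounds and completes the classification. Section~\ref{sec:concl} concludes.

\section{Preliminaries and background}\label{sec:prelim}

\subsection{Goal assignments with positional strategies}

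We work in ZFC and fix a set $\Agt$ of $n\ge1$ agents. A \textbf{concurrent game model} consists of a set of states, a non-empty set of actions for each agent at each state, an outcome state for each state and action profile, and a valuation. Formulae and \textbf{goals} are given by
\[
\varphi::=p\mid\top\mid\neg\varphi\mid\varphi\wedge\varphi\mid\brak{\gamma},
\qquad
\theta::=\X\varphi\mid\varphi\U\varphi\mid\G\varphi ,
\]
where $\gamma$ maps coalitions to goals. The \textbf{support} of $\gamma$ consists of the coalitions whose goal is not $\X\top$. We display $\gamma$ as $C_1\ga\theta_1,\dots,C_k\ga\theta_k$. For a subset $L$ of the support, the \textbf{restriction} $\gamma\res L$ keeps only the goals of the members of $L$.

A \textbf{positional profile} $\sigma$ selects an action profile at each state. The \textbf{$\sigma_C$-successors} of $s$ are the outcomes at $s$ of the action profiles that agree with $\sigma(s)$ on $C$, and $\sigma_C$-paths are defined accordingly. We say that $\sigma_C$ \textbf{enforces} $\theta$ from $s$ if all infinite $\sigma_C$-paths from $s$ satisfy $\theta$. The profile \textbf{witnesses} $\gamma$ at $s$ if each $\sigma_C$ enforces $\gamma(C)$ from $s$. The unique infinite $\sigma_\Agt$-path from $s$ is the \textbf{main play}.

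\emph{Throughout the paper, $\brak{\gamma}$ is true at $s$ iff some positional profile witnesses $\gamma$ at $s$.} This is the operator $\brak{\gamma}_0$ of \cite{EG}. We will use three elementary observations.

First, $\brak{\Agt\ga\theta}$ and $\brak{\emptyset\ga\theta}$ are the CTL formulae $\s{E}\theta$ and $\s{A}\theta$. So $\s{EX}$, $\s{AX}$ and $\s{AG}$ are definable using the grand coalition alone. A goal of $\emptyset$ can always be split off from $\brak{\gamma}$ as a separate conjunct.

Second, call $\alpha\U\beta$ and $\G\alpha$ \textbf{long-term} goals. The goal $\alpha\U\beta$ is \textbf{done} where $\beta$ holds, and goals of the other two kinds are never done. A long-term goal is \textbf{open} where it is not done and $\alpha$ holds. Given $\sigma$, $C$, $s$ and a long-term goal, a state $u$ is \textbf{pending} if the goal is nowhere done on some $\sigma_C$-path from $s$ to $u$, endpoints included. The goal is enforced iff it is open at all pending states and, for an until goal, there is no infinite $\sigma_C$-path of pending states. For an enforced until goal, the pending states have ordinal \textbf{heights}
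\[
\rho(u)=\sup\{\rho(u')+1\mid u'\text{ is a pending $\sigma_C$-successor of }u\},
\]
which do not depend on $s$.

Third, a \textbf{lottery} on a non-empty set $Z$ is played as follows. Fix an abelian group, finite if $Z$ is finite, and a map from it onto $Z$. Every agent names a group element, and the result is the image of the sum. The grand coalition can obtain any result, while no other coalition can exclude any.

\subsection{Two second-order problems}

A $\Sigma^2_1$ sentence has the form $\exists\mathcal X{\subseteq}\mathcal P(\omega)\,\psi$, where $\psi$ quantifies over numbers and sets of numbers. The set of true $\Sigma^2_1$ sentences is $\Sigma^2_1$-complete. All reductions below are computable many-one reductions.

A \textbf{set sentence} is a many-sorted relational first-order sentence with distinguished sorts $A,S$ and a symbol $\varepsilon\subseteq A\times S$. Sorts are non-empty. A model is \textbf{full} if every subset of $A$ equals $\{a\mid a\,\varepsilon\,s\}$ for some $s\in S$. A set sentence is \textbf{arithmetical} if it includes Robinson arithmetic on $A$, in relational form, with symbols $\s{zero}$ and $\s{succ}$. A model of it is \textbf{standard} if every element of $A$ is finitely many successor steps from zero. The following is well known; part (a) goes back to \cite{Hin}.

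\begin{lemma}\label{lem:source}
(a) Satisfiability in full second-order logic reduces to the existence of a full model of a set sentence. (b) Truth of $\Sigma^2_1$ sentences reduces to the existence of a standard full model of an arithmetical set sentence.
\end{lemma}
\begin{proof}
(a) Take a relational second-order sentence whose relation variables have arity at most $k$. Keep its domain as a third sort $V$ and state, using $k$ projections, that $A$ is $V^k$. Let the relation variables range over $S$, and read $R(x_1,\dots,x_l)$ as $(x_1,\dots,x_l,x_l,\dots,x_l)\,\varepsilon\,R$.
(b) Read $\psi$ as a two-sorted sentence with a predicate $\mathcal X$ on $S$, and add Robinson arithmetic and extensionality.
\end{proof}

\subsection{The classification}

For a family $\F$ of coalitions, an \textbf{$\F$-formula} is a formula in which all supports are subsets of $\F$. We write $\Sat(\F)$ for the set of satisfiable $\F$-formulae, and put $\F^\circ=\F\setminus\{\emptyset,\Agt\}$.

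\begin{theorem}[Trichotomy]\label{thm:main}
Under the positional semantics, over models of arbitrary cardinality:
\begin{enumerate}
\item If $\Agt\notin\F$ or $\F^\circ=\emptyset$, then $\Sat(\F)$ is decidable.
\item If $\Agt\in\F$, $\F^\circ\ne\emptyset$, and the members of $\F^\circ$ are pairwise disjoint, then $\Sat(\F)$ is $\Sigma^2_1$-complete.
\item If $\Agt\in\F$ and two distinct members of $\F^\circ$ intersect, then $\Sat(\F)$ is many-one equivalent to satisfiability in full second-order logic.
\end{enumerate}
\end{theorem}

We refer to these as Cases 1, 2 and 3.

\section{Decidability without the grand coalition}\label{sec:dec}

Fix a formula $\varphi$ in which no support contains $\Agt$. We may assume that every support containing $\emptyset$ equals $\{\emptyset\}$.

Unravelling a model into a tree gives the agents memory, so it can make a false $\brak{\gamma}$ true. We will instead build a tree of large pieces, called bricks, glued at single states. A brick honours the true formulae $\brak{\gamma}$ at all its states, but it has to refute the false ones only at its root. We first show how to decide which bricks do this, and then how to fit them together.

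\subsection{Types, commitments, and bricks}

Let $\Gamma$ consist of the assignment $\gamma^\top$ with empty support, the assignments occurring in $\varphi$, and all their restrictions. Let $\Phi$ consist of the subformulae of $\varphi$ and all $\brak{\gamma}$ with $\gamma\in\Gamma$. A \textbf{type} is a set $\tau\subseteq\Phi$ that respects the Boolean connectives, contains $\brak{\gamma^\top}$, and satisfies the following: if $\brak{\gamma}\in\tau$, then every $\brak{\gamma\res L}$ is in $\tau$, and every long-term goal of $\gamma$ is done or open in $\tau$. Each state $s$ of a model has a type $\tau(s)$.

Fix a type $\tau_0$ and an infinite ordinal $\lambda$. We introduce \textbf{names} for profiles, each name $\nu$ having an assignment $\gamma_\nu\in\Gamma$:
\begin{itemize}
\item one \textbf{principal} name for each $\gamma$ with $\brak{\gamma}\in\tau_0$;
\item the \textbf{ordinary} names $(i,\gamma,L)$, where $i<\lambda$, $\gamma\in\Gamma$, $\brak{\gamma\res L}\in\tau_0$, and the goals of the members of $L$ are long-term and open in $\tau_0$. If $\gamma$ has support $\{\emptyset\}$, we require $i=0$.
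\end{itemize}
The name $(0,\gamma^\top,\emptyset)$ is called \textbf{idle}. The \textbf{ranks} are the pairs $(0,i)$ and $(1,i)$ with $i<\lambda$, ordered lexicographically, and one more rank $\star$ placed between these two blocks. A \textbf{commitment} is a triple $(\nu,C,r)$, where $C$ is in the support of $\gamma_\nu$ and $r$ is a rank. It records the promise that $C$ attains $\gamma_\nu(C)$ by playing $\nu$.

\begin{definition}
A \textbf{node} is a pair $w=(\tau,K)$ of a type and a set of commitments, with at most one rank for each $\nu$ and $C$, that satisfies the two conditions below. Here $L_\nu(w)$ is the set of all $C$ such that $\gamma_\nu(C)$ is long-term and $K$ contains some $(\nu,C,r)$.
\begin{description}
\item[(N1)] For each name $\nu$, $\brak{\gamma_\nu\res L_\nu(w)}\in\tau$, and the goals of this restriction are open in $\tau$.
\item[(N2)] For each $\brak{\gamma}\in\tau$, some name $\nu$ \textbf{starts} $\gamma$ at $w$. This means that $\gamma_\nu=\gamma$, and $K$ contains some $(\nu,C,r)$ for each $C$ in the support of $\gamma$ whose goal is not done in $\tau$.
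\end{description}
The \textbf{summary} of $w$ is $(\tau,f)$, where $f(\gamma_\nu)=\gamma_\nu\res L_\nu(w)$ for each principal name $\nu$. The node $w$ \textbf{answers} a commitment $(\nu,C,r)$ if one of the following holds:
\begin{itemize}
\item $\gamma_\nu(C)=\X\psi$ and $\psi\in\tau$;
\item $\gamma_\nu(C)$ is done in $\tau$;
\item $\gamma_\nu(C)$ is long-term and $K$ contains some $(\nu,C,r')$, with $r'<r$ if it is an until goal.
\end{itemize}
It answers a set of commitments if it answers all its members.
\end{definition}

The \textbf{root} $w_0$ is the node of type $\tau_0$ with the following commitments $(\nu,C,\star)$: those where $\nu$ is principal and $\gamma_\nu(C)$ is not done in $\tau_0$, and those where $\nu=(i,\gamma,L)$ and $C\in L$. The second kind allows a play to return to the root while a profile started elsewhere is being followed.

\begin{definition}
Let $\A$ be a set of summaries. A \textbf{$(\tau_0,\A)$-brick} over $\lambda$ consists of the root and an indexed family of further nodes with summaries in $\A$. A \textbf{move} $v$ assigns a name to each agent. For $w=(\tau,K)$ and a coalition $D$, put
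\[
P(w,v,D)=\{(\nu,C,r)\in K\mid C\subseteq D\text{ and }v(a)=\nu\text{ for all }a\in C\}.
\]
The possible outcomes of $v$ at $w$ are all nodes of the brick that answer $P(w,v,\Agt)$.
\end{definition}

Thus a brick is a nondeterministic game, possibly with dead ends. The agents outside $D$ may idle, so the $\sigma_D$-successors of $w$ are exactly the nodes that answer $P(w,\sigma(w),D)$. Witnesses in a brick are defined through successors and pending states, as in Section~\ref{sec:prelim}, reading subformulae from the types.

Each set $P(w,v,D)$ contains at most one commitment for each $C\neq\emptyset$ and at most $3|\Gamma|$ for $\emptyset$. Put $p=2^n+3|\Gamma|$, and call a set of at most $p$ commitments a \textbf{pattern}. A node is \textbf{small} if it has at most $2^n(p+2|\Gamma|)$ commitments. If a node answers at most $2^n$ given patterns, it has a small subnode with the same summary that answers them. Indeed, it suffices to keep the principal commitments, those needed for (N2), and those needed for the answers.

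The \textbf{universal brick} $\mathcal U(\tau_0,\A)$ is the brick over the cardinal $\beth_\omega$ whose non-root nodes are all the small nodes with summaries in $\A$.

\subsection{Witnesses in the universal brick}

\begin{proposition}\label{prop:univ}
Let $\delta\in\Gamma$ or $\delta=(\Agt\ga\X\bot)$. It is decidable, given $\varphi,\tau_0,\A,\delta$, whether $\delta$ is witnessed at the root of $\mathcal U(\tau_0,\A)$. If it is, then it is witnessed at the root of every $(\tau_0,\A)$-brick.
\end{proposition}

\begin{proof}
Call $D$ an until coalition if $\delta(D)$ is an until goal. A \textbf{certificate} over $\lambda$ consists of:
\begin{itemize}
\item a move $v_0$ whose ordinary names have indices below $n$;
\item a set $G_D$ of patterns for each $D$ such that $\delta(D)$ is long-term;
\item a well-founded total preorder $\preceq_D$ on $G_D$ for each until coalition $D$.
\end{itemize}
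Writing $P^0_D=P(w_0,v_0,D)$, we require the following.
\begin{description}
\item[(C1)] If $\delta(D)=\X\psi$ is a goal in the support, then $\psi$ belongs to the type of every node that answers $P^0_D$ and is either the root or small with summary in $\A$.
\item[(C2)] If $\delta(D)$ is long-term and not done in $\tau_0$, then it is open in $\tau_0$ and $P^0_D\in G_D$. If moreover $D$ is an until coalition, then $P^0_D\prec_D P$ for all $P\in G_D$ answered by the root.
\item[(C3)] Let $w$ be small with summary in $\A$. Let $J$ be a set of coalitions whose goals are long-term and not done at $w$, and suppose that $w$ answers $P_D\in G_D$ for each $D\in J$. Then these goals are open at $w$, and there is one move $v$ such that $P(w,v,D)\in G_D$ for all $D\in J$, and $P(w,v,D)\prec_D P_D$ for all until coalitions $D\in J$.
\end{description}

\emph{Step 1: a witness $\sigma$ in the universal brick gives a certificate over $\beth_\omega$.}
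Permuting the indices of the ordinary names with support other than $\{\emptyset\}$ is an automorphism of that brick which fixes the root. So we may assume that $v_0=\sigma(w_0)$ uses only indices below $n$. Let $G_D$ consist of the patterns $P(w,\sigma(w),D)$ with $w$ pending for $D$. For an until coalition, the height $\rho(w)$ depends only on this pattern, and we order $G_D$ by height. A node that answers a member of $G_D$ is a successor of a pending node. It is therefore pending unless the goal is done there, and for an until coalition it has smaller height. This gives (C2), and (C3) with $v=\sigma(w)$. Condition (C1) is immediate.

\emph{Step 2: a certificate over $\lambda$ gives a witness in every $(\tau_0,\A)$-brick over $\lambda$.}
Play $v_0$ at the root and put $Q_D(w_0)=P^0_D$. At another node $u$, let $J$ consist of those $D$ whose goal is long-term and not done at $u$, and for which $u$ answers some $P_D\in G_D$. For until coalitions choose $P_D$ minimal. Take a small subnode $w$ of $u$ with the same summary that answers all these patterns. Play the move $v$ given by (C3), and put $Q_D(u)=P(w,v,D)$.

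Since $Q_D(u)\subseteq P(u,v,D)$, every successor of $u$ for $D$ answers $Q_D(u)$. By induction along paths, at each pending node $u$ the goal is open and $Q_D(u)\in G_D$. For an until coalition, a step from $u$ to a pending node $u'$ gives $Q_D(u')\prec_D Q_D(u)$. This follows from (C2) if $u'$ is the root, and from (C3) and minimality otherwise. Nexttime goals hold by (C1), again using small subnodes.

\emph{Step 3: certificates can be made canonical.}
Order-preserving maps of ordinals that fix $0,\dots,n-1$ act on patterns and small nodes, through both indices and ranks. Call the data $G_D,\preceq_D$ \textbf{canonical} if they are invariant under all finite partial maps of this kind. Canonical data are described by a finite list of order types, so they can be interpreted over any infinite ordinal.

Take a certificate over $\beth_\omega$. Two patterns involve at most $4p$ ordinals. Colour each increasing $4p$-tuple of ordinals $\ge n$ by the restriction of the certificate to the patterns built from this tuple and $0,\dots,n-1$. There are finitely many colours. The Erd\H{o}s--Rado theorem $\beth_k^+\to(\aleph_1)^{k+1}_{\aleph_0}$ \cite{ER} provides a homogeneous set $H$ of order type $\omega_1$. In (C3) we may assume that $v$ uses only the idle name and names occurring in $w$. Hence restricting to $\{0,\dots,n-1\}\cup H$ yields a canonical certificate over $\omega_1$.

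Apart from well-foundedness, all requirements on a certificate are universal statements about boundedly many ordinals. For canonical data they depend only on order types. So they hold over one infinite ordinal iff they hold over all, and they can be checked on a finite initial segment. An infinite descending sequence involves only countably many ordinals, so well-foundedness over $\omega_1$ implies well-foundedness over every $\lambda$. Together with Steps 1 and 2, this proves the second claim. It also shows that the universal brick has a witness iff there is a canonical certificate over $\omega_1$.

\emph{Step 4: well-foundedness of canonical data is decidable.}
Write a pattern as a shape together with a tuple of ordinals, to which we append $0,\dots,n-1$. We claim that $\preceq_D$ is ill-founded over $\omega_1$ iff there are $P_0\succ_DP_1\succ_DP_2$ of the same shape such that each coordinate is non-decreasing and the three pairs $(P_i,P_j)$, $i<j$, have the same order type.

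An infinite descending sequence contains such a triple, by Ramsey's theorem and because no coordinate can decrease forever. Conversely, given the triple, take $\omega$ formal copies of the tuple, and compare the coordinates of any two copies as in $(P_0,P_1)$. This is a total preorder, since transitivity involves at most three copies. It is a finite union of non-decreasing sequences, so its quotient is a countable well-order, which begins with $0,\dots,n-1$. Realising it in $\omega_1$ gives an infinite descending sequence.

The existence of such a triple is a finite check. Since there are only finitely many canonical candidates, the first claim follows.
\end{proof}

Call $\A$ \textbf{good} for $\tau_0$ if neither $\Agt\ga\X\bot$ nor any $\delta\in\Gamma$ with $\brak{\delta}\notin\tau_0$ is witnessed at the root of $\mathcal U(\tau_0,\A)$. The first condition says that every move at the root has an outcome. By Proposition~\ref{prop:univ}, goodness is decidable.

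\subsection{Gluing bricks together}

Two players, Builder and Spoiler, play on types. At $\tau_k$, Builder picks a set that is good for $\tau_k$, and Spoiler picks a member $(\tau_{k+1},f_k)$ of it. A player who cannot move loses. Spoiler wins an infinite play iff it has a \textbf{bad thread}. This is a sequence $\gamma_k,\gamma_{k+1},\dots$ of assignments, each containing an until goal, with $\brak{\gamma_k}\in\tau_k$ and $\gamma_{l+1}=f_l(\gamma_l)$ for all $l\ge k$.

\begin{proposition}\label{prop:game}
The formula $\varphi$ is satisfiable iff Builder wins from some type containing $\varphi$.
\end{proposition}

\begin{proof}
\textbf{Left to right.} Let $\M$ be a model of $\varphi$. The cost of a witness for $\gamma$ at $s$ is the maximum of $\rho(s)+1$ over the until goals of $\gamma$ not done at $s$, and $0$ if there are none. For each $\brak{\gamma}\in\tau(s)$, fix a witness $\sigma^{s,\gamma}$ of least cost.

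Fix a state $s_0$. For $s\ne s_0$ and $\brak{\gamma}\in\tau(s_0)$, let $f_s(\gamma)$ be the restriction of $\gamma$ to those long-term goals for which $s$ is pending from $s_0$ under $\sigma^{s_0,\gamma}$. We claim that $\A(s_0)=\{(\tau(s),f_s)\mid s\neq s_0\}$ is good for $\tau(s_0)$.

To prove this, we turn $\M$ into a brick with root $s_0$, over a sufficiently large ordinal. Give each name $\nu$ a profile $\sigma^\nu$ and sets of states $Z_{\nu,C}$, as follows.
\begin{itemize}
\item The principal name of $\gamma$ gets $\sigma^{s_0,\gamma}$. Here $Z_{\nu,C}$ is $\{s_0\}$ for a nexttime goal, and the set of states pending from $s_0$ for a long-term goal.
\item For each $s$ and $\brak{\gamma}\in\tau(s)$, reserve a name $\nu=(i,\gamma,L)$ with profile $\sigma^{s,\gamma}$. Here $Z_{\nu,C}$ consists of all states from which $\sigma^\nu_C$ enforces $\gamma(C)$ and at which that goal is not done. The set $L$ consists of the $C$ with a long-term goal and $s_0\in Z_{\nu,C}$. Different $s$ get different indices, except when the support is $\{\emptyset\}$. In that case the profile is irrelevant and one name serves all $s$.
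\item Any remaining name $(i,\gamma,L)$ gets $\sigma^{s_0,\gamma\res L}$. Here $Z_{\nu,C}$ is the set of states pending from $s_0$ if $C\in L$, and is empty otherwise.
\end{itemize}
Each commitment $(\nu,C,\star)$ of the root has $s_0\in Z_{\nu,C}$, and the converse holds for long-term goals. Give a state $s\neq s_0$ a commitment $(\nu,C,r)$ whenever $s\in Z_{\nu,C}$. For an until goal, let $r=(1,\rho(s))$ if $s_0\in Z_{\nu,C}$ and $\rho(s)\ge\rho(s_0)$, and $r=(0,\rho(s))$ otherwise. For other goals let $r=(0,0)$.

This defines a $(\tau(s_0),\A(s_0))$-brick. If $s$ has a commitment $(\nu,C,r)$, then every $\sigma^\nu_C$-successor of $s$ in $\M$ answers it. Now translate a positional profile of the brick to $\M$ by letting an agent who chooses $\nu$ at $s$ play her action in $\sigma^\nu(s)$. For each coalition, the successors in $\M$ are then successors in the brick. So a witness in the brick gives a witness in $\M$, and the claim follows from Proposition~\ref{prop:univ}.

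Builder keeps track of a state $s_0$, plays $\A(s_0)$, and passes to a state $s$ with the summary chosen by Spoiler. If $f_s(\gamma)$ contains an until goal, then $\sigma^{s_0,\gamma}$ witnesses $f_s(\gamma)$ at $s$ at a cost strictly below its cost for $\gamma$ at $s_0$. The least cost would therefore decrease forever along a bad thread, so Builder wins.

\textbf{Right to left.} Fix a winning strategy, and begin with the universal brick for Builder's first move. At each non-root node, treat its summary as Spoiler's move, and attach a fresh universal brick for Builder's reply by identifying its root with that node. Repeating this forever gives a tree of bricks. Each state is the root of one brick and lies in at most one other.

At a state, each agent chooses a name for each brick containing it. The set of possible outcomes is the union of those in these bricks, and it is non-empty by goodness. A simultaneous lottery, over one sufficiently large group, selects the actual outcome. This is a concurrent game model, with the valuation read from the types. For $C\neq\Agt$, the $\sigma_C$-successors of a state are exactly its $\sigma_C$-successors in its bricks. This is the only place where the absence of $\Agt$ is used.

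We show by induction that a formula of $\Phi$ is true at a state $t$ iff it is in the type of $t$. Only formulae $\brak{\gamma}$ need an argument. A witness for $\gamma$ at $t$ projects to a witness in the brick rooted at $t$, so goodness puts $\brak{\gamma}$ in the type of $t$.

Conversely, suppose $\brak{\gamma}$ is in that type. We choose a name $\nu_b$ in each brick $b$, working outwards from $t$. In the bricks containing $t$, take names that start $\gamma$ at $t$. Suppose $\nu_b$ has been chosen and a further brick $b'$ shares the state $u$ with $b$. By (N1) and (N2), we can choose $\nu_{b'}$ to start $\gamma_{\nu_b}\res L_{\nu_b}(u)$ at $u$. We take the principal name if $u$ is the root of $b'$. Let all agents play $\nu_b$ throughout $b$. This profile is positional, and under the chosen names a shared state is committed to the same long-term goals in both its bricks.

The nexttime goals hold by the commitments at $t$. Consider a long-term goal $\gamma(C)$, and a path from $t$ on which $C$ follows the profile. Until the goal is done, every state on the path is committed to it, so the goal is open there by (N1).

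It remains to exclude that an until goal is never done. Ranks decrease at every step inside a brick. Since the bricks are glued along a tree, a repeated state would yield a cycle inside one brick, which is impossible. So the path stays finitely long in each brick and never re-enters one. It thus follows a ray in the tree of bricks, and from some point on it enters each brick at the root. The assignments of the chosen names then form a bad thread in a play consistent with Builder's strategy, a contradiction.
\end{proof}

The game is finite and computable from $\varphi$, and its winning condition is $\omega$-regular. The winner of such a game can be computed \cite{BL}. Hence:

\begin{theorem}\label{thm:dec}
Under the positional semantics, satisfiability is decidable for formulae in which no support contains $\Agt$.
\end{theorem}

\section{First-order structures in games}\label{sec:fo}

In this section and the next, $\F$ is in Case 2 or 3. In Case 2, fix $C\in\F^\circ$ and put $D=\Agt$. In Case 3, fix distinct intersecting $C,D\in\F^\circ$. In both cases fix an agent $\s a\in C\cap D$. Our formulae will use only the coalitions $\Agt$, $C$ and $D$.

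\subsection{Sorted graphs as game models}

A \textbf{scheme} consists of finitely many sorts and finitely many edge types $e:V\to V'$ between distinct sorts. The edge types come in converse pairs $e:V\to V'$ and $\bar e:V'\to V$, with possibly one exception, called $h$. A \textbf{graph} for the scheme has disjoint sets of vertices for the sorts and a relation $R_e$ for each edge type, with $R_{\bar e}=R_e^{-1}$.

We use the following atomic propositions, called \textbf{labels}: the sorts, the edge types, a proposition $\s{end}_V$ for each sort $V$, and $\s{off}$. The \textbf{exits} of $V$ are $\s{end}_V$ and the edge types with source $V$.

The game model $\M(G)$ of a graph $G$ has as states the vertices, a \textbf{port} $(x,e)$ for each vertex $x$ and edge type $e$ leaving its sort, and sinks $\s{end}_V$ and $\s{off}$. They carry the corresponding labels. At a vertex $x$ of sort $V$, agent $\s a$ chooses a port $(x,e)$ or $\s{end}_V$. From $(x,e)$ the game moves to a member of $R_e(x)$, or to $\s{off}$ if there is none. That member is chosen by $\s a$ if $e=h$, and by a lottery otherwise.

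A model is \textbf{tidy} if the following hold at all its states, as they do in $\M(G)$.
\begin{description}
\item[(B1)] Exactly one label is true.
\item[(B2)] $V\to\s{AX}\bigvee_\ell\ell\wedge\bigwedge_\ell\brak{C\ga\X\ell,\,D\ga\X\ell}$, where $\ell$ ranges over the exits of $V$.
\item[(B3)] $e\to\s{AX}(V'\vee\s{off})$ for $e:V\to V'$, and $\s{off}\to\s{AX}\,\s{off}$.
\end{description}
In any tidy model, we call states vertices or ports according to their labels. For vertices $x,y$, we write $xR_ey$ if there is a path $x,u,y$ through an $e$-port $u$. To \textbf{force} an exit at a vertex is to play an action profile provided by (B2). For $e:V\to V'$ we put $\Diamond_e\psi=\s{EX}(e\wedge\s{EX}(V'\wedge\psi))$ and $\Box_e=\neg\Diamond_e\neg$.

The game forms in a tidy model need not resemble those of $\M(G)$. The next property replaces the lotteries.

\begin{definition}
An edge type $e$ is \textbf{exact} if the following holds for every positional profile $\sigma$. Whenever $xR_ey$ and some $\sigma_C$-successor of $x$ is an $e$-port, there is a $\sigma_C$-path $x,u,y$ through an $e$-port $u$.
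\end{definition}

In $\M(G)$ every $e\ne h$ is exact, because $C\ne\Agt$.

\subsection{Closing paths into cycles}

Suppose the grand coalition wants to travel along a path, while $C$ wants the play to stop eventually. Lacking memory, $C$ must keep moving at every vertex of that path, on every visit. So the two goals are compatible exactly when the other agents cannot close the path into a cycle. We now make this precise.

Let $e_i:V_i\to V_{i+1}$ for $1\le i\le k$, where $V_1,\dots,V_k$ are distinct and $V_{k+1}=V_1$. Let $1\le j\le k$, and let $\chi$ be a propositional formula that is true at all ports. Let $\s{cyc}$ be the disjunction of all $V_i$ and $e_i$. Let $\s{bad}$ be the disjunction, over $j<i\le k$, of the exits of $V_i$ other than $e_i$. Define
\[
\Cl^\chi(e_1\dots e_{j-1};\,e_j\dots e_k)=
\neg\brak{\Agt\ga(\chi\wedge\s{cyc})\U e_j,\ \ C\ga\s{cyc}\U(\neg\s{cyc}\wedge\neg\s{bad})}.
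\]
We omit $\chi$ when it is $\top$. The intended meaning at a vertex $x_1$ of sort $V_1$ is:
\begin{quote}
$(*)$\quad for every chain $x_1R_{e_1}x_2\cdots R_{e_{j-1}}x_j$ of vertices satisfying $\chi$, there is a \textbf{return chain} $x_jR_{e_j}\cdots R_{e_k}x_1$.
\end{quote}

\begin{lemma}\label{lem:close}
Let $x_1$ be a vertex of sort $V_1$ in a tidy model.
(a) If the formula above holds at $x_1$, then so does $(*)$.
(b) The converse holds if $e_j,\dots,e_k$ are exact.
\end{lemma}
\begin{proof}
By tidiness, a path that stays in $\s{cyc}$ meets the labels $V_1,e_1,V_2,\dots$ in cyclic order.

(a) Suppose the path $x_1,u_1,x_2,\dots,x_j$ realises a chain that satisfies $\chi$ and has no return chain. Its states have distinct labels, so we can define a positional profile as follows. Follow the path up to $x_j$, and force $e_j$ there. At all other vertices of sorts $V_1,\dots,V_j$, force the exit $\s{end}$ of that sort. At vertices of sort $V_i$ with $i>j$, force $e_i$.

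The main play satisfies the goal of $\Agt$. No $\sigma_C$-path passes from $\s{cyc}$ to $\s{bad}$. A $\sigma_C$-path staying in $\s{cyc}$ forever could visit only $x_1,\dots,x_j$ among the vertices of the first $j$ sorts, so it would contain a return chain. Hence $C$ enforces its goal too, and the formula is false.

(b) Suppose $(*)$ holds and $\sigma$ witnesses both goals. The main play gives a chain $x_1,\dots,x_j$ satisfying $\chi$, followed by an $e_j$-port. Take a return chain $x_j,\dots,x_k,x_1$. By exactness, its first step is realised by a $\sigma_C$-path. At each $x_i$ with $j<i\le k$ reached in this way, no $\sigma_C$-successor is $\s{bad}$. So they are all $e_i$-ports, and exactness applies again. We obtain a $\sigma_C$-cycle through $x_1$ inside $\s{cyc}$, which contradicts the goal of $C$.
\end{proof}

Exactness can itself be enforced, by the axioms
\begin{description}
\item[(B4)] $V\to\Cl(e;\bar e)$, for every $e:V\to V'$ other than $h$.
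\end{description}
These hold in $\M(G)$ by Lemma~\ref{lem:close}(b).

\begin{lemma}\label{lem:exact}
If (B4) holds throughout a tidy model, then every $e\ne h$ is exact and $R_{\bar e}=R_e^{-1}$.
\end{lemma}
\begin{proof}
Let $xR_ey$, and let $\sigma$ be positional with an $\bar e$-port among the $\sigma_C$-successors of $y$. We claim that some $\sigma_C$-path leads from $y$ through an $\bar e$-port to $x$. If not, use the profile in the proof of Lemma~\ref{lem:close}(a), with two changes. At $y$, play an action profile that agrees with $\sigma$ on $C$ and leads to an $\bar e$-port. At all $\bar e$-ports, play $\sigma$. Here $\s{bad}$ is the empty disjunction, and the same argument shows that $\Cl(e;\bar e)$ fails at $x$. This proves the claim.

By (B2) such a $\sigma$ exists, so $yR_{\bar e}x$. Exchanging $e$ and $\bar e$ gives the other inclusion, and then the claim for $\bar e$ is the exactness of $e$.
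\end{proof}

The same formulae can also give $C$ control over the exceptional edge type $h$.

\begin{lemma}\label{lem:control}
In a tidy model with $e,e'$ exact, suppose that $\neg\Cl(\,;e\,h\,e')$ holds at $x$ and that $xR_ey$. Then there is a positional $\sigma$ such that every $\sigma_C$-path from $y$ goes to an $h$-port, and from there either to an $\s{off}$ state or to a vertex $b$ for which $bR_{e'}x$ fails.
\end{lemma}
\begin{proof}
Take the witness $\sigma$ at $x$. As in Lemma~\ref{lem:close}(b), a $\sigma_C$-path reaches $y$, and all $\sigma_C$-successors of $y$ are $h$-ports. If it could continue to a vertex $b$ with $bR_{e'}x$, the exactness of $e'$ would close a cycle inside $\s{cyc}$.
\end{proof}

\subsection{Evaluating first-order sentences}

A \textbf{graph sentence} is a many-sorted first-order sentence without equality whose symbols are binary relations between distinct sorts. Any relational sentence $\vartheta$ can be converted into a graph sentence $\vartheta'$. First replace equality by a symbol $\approx$ and add the congruence axioms. Then replace each atom $R(x_1,\dots,x_k)$ that is not of the required kind by $\exists w\bigwedge_lR_l(w,x_l)$, where $w$ has a new sort associated with $R$. Every model of $\vartheta$ expands to a model of $\vartheta'$, preserving finiteness. Every model $N$ of $\vartheta'$ gives a model $N/{\approx}$ of $\vartheta$.

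Consider a graph sentence $\vartheta'=Q_1x_1\dots Q_mx_m\,\psi$ in prenex form, with $x_i$ of sort $V_i$. Its scheme has the sorts of $\vartheta'$ and new sorts $T_0,\dots,T_m$, where $T_i$ is meant to hold the assignments to $x_1,\dots,x_i$. The edge types are the relation symbols, and
\[
d_V:T_0\to V\ \text{ for each sort $V$ of $\vartheta'$},\qquad c_i:T_{i-1}\to T_i,\qquad v_i:T_i\to V_i,
\]
with their converses, and possibly $h$. Using converses, write each atom $\alpha$ of $\psi$ as $R(x_i,x_j)$ with $i<j$, and take a new proposition $p_\alpha$. We impose the following, for all sorts $V$, relation symbols $R$ and atoms $\alpha$ of $\vartheta'$, and all $1\le i\le m$.
\begin{description}
\item[(F1)] $T_0\to\Diamond_{d_V}\top\wedge\Cl(c_1\dots c_i\,v_i;\,\bar d_{V_i})$, and $T_0\to\Cl(d_V\,R;\,\bar d_{V'})$ for $R:V\to V'$.
\item[(F2)] $T_i\to\Diamond_{v_i}\top$, and $T_{i-1}\to\Cl(\bar c_{i-1}\dots\bar c_1\,d_{V_i};\,\bar v_i\,\bar c_i)$.
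\item[(F3)] For $\alpha=R(x_i,x_j)$:\\
$V_j\to\Cl^{T_j\to p_\alpha}(\bar v_j\,\bar c_j\dots\bar c_{i+1}\,v_i;\,R)$, and\\
$T_j\wedge\neg p_\alpha\to\neg\Cl(\,;\bar c_j\dots\bar c_{i+1}\,v_i\,R\,\bar v_j)$.
\item[(F4)] For $\alpha=R(x_i,x_j)$ and $j\le l<m$: $T_l\to(p_\alpha\to\Box_{c_{l+1}}p_\alpha)\wedge(\neg p_\alpha\to\Box_{c_{l+1}}\neg p_\alpha)$.
\end{description}
Each cycle here passes through distinct sorts. Obtain $\vartheta^*$ from $\vartheta'$ by replacing $\forall x_i$ by $\Box_{c_i}$, $\exists x_i$ by $\Diamond_{c_i}$, and each atom $\alpha$ by $p_\alpha$. Let $\s{FO}(\vartheta')$ be the conjunction of $T_0$, $\vartheta^*$, and the axioms (B1)--(B4) and (F1)--(F4) prefixed with $\s{AG}$.

\begin{proposition}\label{prop:fo}
(a) Every model $N$ of $\vartheta'$, with any choice of $R_h$, extends to a graph $G$, finite if $N$ is, such that $\s{FO}(\vartheta')$ holds at the unique $T_0$-vertex of $\M(G)$ under a suitable valuation of the $p_\alpha$.

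(b) Suppose $\s{FO}(\vartheta')$ holds at $r$, and all states are reachable from $r$. Then the sets $R_{d_V}(r)$ are closed under the relations of $\vartheta'$ and form a model of $\vartheta'$.
\end{proposition}
\begin{proof}
(a) Let $T_i$ consist of the assignments to $x_1,\dots,x_i$. Let $d_V$ lead to all elements of sort $V$, let $c_i$ extend an assignment, and let $v_i$ give its last value. Make $p_\alpha$ true at the assignments that satisfy $\alpha$. The axioms follow from Lemma~\ref{lem:close}.

(b) Lemmas~\ref{lem:close} and~\ref{lem:exact} apply. By (F1), the domains are non-empty and closed under the relations. Consider chains $r=t_0\,R_{c_1}t_1\cdots R_{c_i}t_i$ together with values $a_l\in R_{v_l}(t_l)$. By (F1), all values lie in the domains. By (F2), for $i<m$ every $c_{i+1}$-successor of $t_i$ has a value, and every domain element of sort $V_{i+1}$ is a value of some such successor.

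For a chain of length $m$ and $\alpha=R(x_i,x_j)$, (F4) shows that $p_\alpha$ holds at $t_m$ iff it holds at $t_j$. If it does, the first part of (F3), applied at $a_j$, gives $R(a_i,a_j)$. If it does not, the second part, applied at $t_j$, excludes $R(a_i,a_j)$. By downward induction on $i$, the remaining part of $\vartheta^*$ holds at $t_i$ iff the remaining part of $\vartheta'$ holds of $a_1,\dots,a_i$. The case $i=0$ is the claim.
\end{proof}

By Trakhtenbrot's theorem, finite satisfiability of first-order sentences is undecidable. So we obtain:

\begin{corollary}\label{cor:finite}
In Cases 2 and 3, it is undecidable whether an $\F$-formula has a finite model under the positional semantics.
\end{corollary}

\section{Power sets and the lower bounds}\label{sec:pow}

We now force the encoded model to be full. Each element $a$ will have two cells, one for each truth value. To attain its goal, $D$ must make $\s a$ keep moving at one cell of each element, which selects a subset. The opponents of $C$ then present a set, and $C$ must stop at one of the cells describing that set. Both coalitions can succeed exactly when some subset is missing.

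A proper coalition $D$ can be sent to any element by its opponents, so it has to select cells for all elements at once. The grand coalition has only the main play, so it visits countably many elements in turn. This is the difference between Cases 2 and 3.

\subsection{The formula}

Let $\vartheta$ be a set sentence, arithmetical in Case 2. Add sorts $B$ and $Y$ and, for $i\in\{0,1\}$, symbols
\[
\s{bit}_i\subseteq A\times Y,\quad \s{cell}_i\subseteq A\times B,\quad \s{oth}_i\subseteq B\times A,\quad \s{ent}\subseteq Y\times A,\quad \s{nxt}\subseteq B\times A.
\]
Add to $\vartheta$ the universal closures of the following.
\begin{description}
\item[(P1)] $\exists a\,\s{ent}(y,a)\vee\exists s\forall a\,\big((a\,\varepsilon\,s\to\s{bit}_1(a,y))\wedge(\neg\,a\,\varepsilon\,s\to\s{bit}_0(a,y))\big)$.
\item[(P2)] $\s{cell}_j(a',b)\wedge\neg\s{oth}_i(b,a)\to a=a'\wedge i=j$, for $i,j\in\{0,1\}$.
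\item[(P3)] $\exists y\exists a\,\s{ent}(y,a)$.
\item[(P4)] In Case 2 only: $\s{ent}(y,a)\to\s{zero}(a)$, and $\s{cell}_i(a,b)\wedge\s{nxt}(b,a')\to\s{succ}(a,a')$.
\end{description}
Convert the result into a graph sentence $\vartheta'$. This leaves the new symbols unchanged. Include $h:Y\to B$ in the scheme, and define
\begin{align*}
\s{entry}&=Y\wedge\Diamond_{\s{ent}}\top,\qquad\qquad \s{set}=Y\wedge\neg\s{entry},\\
\s{mark}&=T_0\vee d_Y\vee\s{entry}\vee\s{ent}\vee A\vee\s{cell}_0\vee\s{cell}_1\vee B,\\
\theta_C&=(T_0\vee d_Y\vee\s{set}\vee h\vee B)\U(\s{entry}\vee\s{end}_B\vee\s{off}),\\
\theta_D&=\begin{cases}\G(\s{mark}\vee\s{nxt}\vee\s{off})&\text{in Case 2,}\\
\s{mark}\U(\s{set}\vee\s{nxt}\vee\s{off})&\text{in Case 3,}\end{cases}\\
\varphi_\vartheta&=\s{FO}(\vartheta')\ \wedge\ \bigwedge_{i=0,1}\s{AG}\big(A\to\neg\Cl(\,;\s{bit}_i\,h\,\s{oth}_i)\big)\ \wedge\ \neg\brak{C\ga\theta_C,\,D\ga\theta_D}.
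\end{align*}

\subsection{Correctness}

\begin{proposition}\label{prop:pow}
In Case 3, $\varphi_\vartheta$ is satisfiable iff $\vartheta$ has a full model. In Case 2, it is satisfiable iff $\vartheta$ has a standard full model.
\end{proposition}
\begin{proof}
\textbf{Right to left.} Take such a model, with $A=\omega$ in Case 2. Put $B=A\times\{0,1\}$ and $Y=\{0,1\}^A\cup\{*\}$. Let $\s{bit}_i(a,y)$ mean $y\ne *$ and $y(a)=i$. Let $\s{cell}_i(a,b)$ mean $b=(a,i)$, and let $\s{oth}_i(b,a)$ mean $b\neq(a,i)$. In Case 3, let $\s{ent}=\{*\}\times A$ and $\s{nxt}=\emptyset$. In Case 2, let $\s{ent}=\{(*,0)\}$ and let $\s{nxt}$ lead from $(a,i)$ to $a+1$. Fullness gives (P1), and (P2)--(P4) are clear. Put $R_h(y)=\{(a,y(a))\mid a\in A\}$ and $R_h(*)=\emptyset$, and apply Proposition~\ref{prop:fo}(a).

The formula $\neg\Cl(\,;\s{bit}_i\,h\,\s{oth}_i)$ is witnessed at $a$ as follows. Agent $\s a$ chooses $\s{bit}_i$ at $a$, and $\s{end}_A$ at the other elements of $A$. From each $y$ with $y(a)=i$ she moves through the $h$-port to $(a,i)$, and there she chooses $\s{oth}_i$. The play cannot return to $a$.

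Suppose a profile witnessed $C\ga\theta_C,\,D\ga\theta_D$. The goal $\theta_D$ makes $\s a$ choose $d_Y$ initially and $\s{ent}$ at $*$. It also makes her choose some $\s{cell}_{g(a)}$ at each $a\in A$, and $\s{nxt}$ at each $(a,g(a))$. In Case 3 this is because the lotteries can lead to $*$ and then to any $a$. In Case 2 it is because the main play must go to $*$ and then through $0,1,2,\dots$. Now the opponents of $C$ can lead the play to the vertex $g\in Y$. There $\theta_C$ requires $h$, so the play reaches some $(a,g(a))$ and then an $\s{nxt}$-port. This violates $\theta_C$.

\textbf{Left to right.} Let $\varphi_\vartheta$ hold at $r$, and discard the states not reachable from $r$. Let $N$ be the model of $\vartheta'$ given by Proposition~\ref{prop:fo}(b). Take any $g:A^N\to\{0,1\}$ that is constant on $\approx$-classes. Let $A_0\subseteq A^N$ and $Z\subseteq B^N$ be the least sets such that:
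\begin{itemize}
\item $A_0$ contains the $\s{ent}$-successors of the members of $Y^N$ and the $\s{nxt}$-successors of the members of $Z$;
\item $Z$ contains the $\s{cell}_{g(a)}$-successors of each $a\in A_0$.
\end{itemize}

\emph{Claim.} There is $y\in Y^N$ satisfying $\s{set}$ such that, whenever $\s{bit}_i(a,y)$ holds in $N$, some $b\in Z$ has $\neg\s{oth}_i(b,a)$.

Suppose not. Then Lemma~\ref{lem:control} shows that from every $y\in Y^N$ satisfying $\s{set}$, the coalition $C$ can ensure that the next state is an $h$-port at which it can avoid $Z$. Let $C$ act so at these vertices, and let it avoid $Z$ at every $h$-port where it can. Force $d_Y$ at $r$, $\s{ent}$ at the entries, $\s{cell}_{g(a)}$ at each $a\in A^N$, $\s{nxt}$ on $Z$, and $\s{end}_B$ at all other $B$-vertices. In Case 2, also adjust the actions of the agents outside $C$, at $r$ and at one $d_Y$-port, so that the main play reaches an entry. This is possible by (P3) and the exactness of $d_Y$.

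Under this positional profile $C$ enforces $\theta_C$, since after a $\s{set}$ vertex it meets only $B$-vertices outside $Z$. Also $D$ enforces $\theta_D$. Indeed, $N$ is closed under its relations, so the vertices met after an entry lie in $A_0\cup Z$. This contradicts the last conjunct of $\varphi_\vartheta$ and proves the Claim.

Take $y$ as in the Claim. By (P2), $\s{bit}_i(a,y)$ implies that $a\approx a'$ for some $a'\in A_0$ and that $i=g(a)$. Let $s$ be given by (P1). Then $a\,\varepsilon\,s$ holds iff $g(a)=1$. As $g$ was arbitrary, $N/{\approx}$ is full. Moreover, by (P1) every $a$ satisfies some $\s{bit}_i(a,y)$, so it is equivalent to a member of $A_0$. In Case 2, (P4) now shows that $N/{\approx}$ is standard.
\end{proof}

\section{Upper bounds and the proof of the trichotomy}\label{sec:upper}

When the proper coalitions are disjoint, they interact only along the main play. Since that play is a countable object, the logic cannot reach beyond the continuum.

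\begin{proposition}\label{prop:upper}
In Case 2, every satisfiable $\F$-formula has a model with at most $2^{\aleph_0}$ states and actions, and $\Sat(\F)$ is in $\Sigma^2_1$.
\end{proposition}
\begin{proof}
Call a play $\pi=s_0\zeta_0s_1\zeta_1\dots$, with its action profiles, \textbf{positional} if $\zeta_i=\zeta_j$ whenever $s_i=s_j$. A coalition \textbf{obeys} $\pi$ if it plays its part of $\zeta_i$ whenever the state is $s_i$.

Then $\brak{\gamma}$ holds at $s$ iff there is a positional play $\pi$ from $s$ that satisfies $\gamma(\Agt)$, such that each proper $C$ in the support can enforce $\gamma(C)$ from $s$ while obeying $\pi$. For one direction take the main play. For the other, each $C$ faces a one-step, safety or reachability game in which it moves first and its opponents respond. Such games are positionally determined on arbitrary arenas. The coalitions are disjoint, so their positional strategies combine into one profile, in which we let the remaining agents obey $\pi$.

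Consequently, a model carries the following functions for each subformula $\brak{\gamma}$.
\begin{itemize}
\item For $s$ where $\brak{\gamma}$ is true, and any state $t$: the action profile at $t$ of a fixed witness for $\gamma$ at $s$.
\item For $s$ where $\brak{\gamma}$ is false, and any positional play $\pi$ from $s$ satisfying $\gamma(\Agt)$: a proper coalition $C$, and a response of its opponents to each joint action of $C$ at each state. Every play from $s$ in which $C$ obeys $\pi$ and its opponents use these responses violates $\gamma(C)$.
\end{itemize}
Conversely, suppose states are labelled with subformulae, correctly for atoms and Boolean connectives, and such functions exist for the labelling. Then the labelling agrees with truth, by induction on formulae.

Close the initial state under these functions, the outcome function, and a choice of one action profile per state. All these functions have countable arity, so the closure takes at most $\omega_1$ stages and has size at most $2^{\aleph_0}$. It is a submodel to which the functions restrict, so it satisfies the same subformulae.

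Thus a formula is satisfiable iff there exist a model on a set of reals, a labelling that places the formula at some state, and functions as above. Plays are coded by reals, so all these objects are coded by one set of reals. Their required properties quantify only over states, actions and plays. This is a $\Sigma^2_1$ condition, uniformly in the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Agt\notin\F$, apply Theorem~\ref{thm:dec}. If $\F^\circ=\emptyset$, the $\F$-formulae are CTL formulae after splitting off the goals of $\emptyset$. Every serial Kripke structure underlies a concurrent game model, and CTL satisfiability is decidable \cite{EH}.

The lower bounds in Cases 2 and 3 follow from Lemma~\ref{lem:source} and Proposition~\ref{prop:pow}. The upper bound in Case 2 is Proposition~\ref{prop:upper}. For the upper bound in Case 3, regard a game model as a first-order structure of states and actions. A positional profile is a tuple of functions, and enforcing a goal is a first-order or fixpoint condition. So the truth definition translates each formula into an equisatisfiable second-order sentence.
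\end{proof}

\begin{corollary}
Under the positional semantics, satisfiability for the full language of TLCGA is decidable for one agent, $\Sigma^2_1$-complete for two agents, and equivalent to second-order satisfiability for three or more. For the language of co-equilibria, where $\F$ consists of $\Agt$ and the singletons, it is $\Sigma^2_1$-complete for every $n\ge2$. For $n\geq 2$, neither language has a recursively enumerable set of validities.
\end{corollary}

\begin{corollary}
Under the positional semantics, some two-agent formula is, provably in ZFC, satisfiable iff the continuum hypothesis (CH) holds. If ZFC is consistent, no two-agent formula is provably satisfiable iff CH fails.
\end{corollary}
\begin{proof}
CH holds iff $\mathcal P(\omega)$ has a linear order in which each element has countably many predecessors. This is a $\Sigma^2_1$ sentence, so Lemma~\ref{lem:source} and Proposition~\ref{prop:pow} give the first claim. For the second, true $\Sigma^2_1$ sentences remain true in forcing extensions with no new reals. By Proposition~\ref{prop:upper}, satisfiable two-agent formulae therefore remain satisfiable there. But CH can be forced over a model of its negation without adding reals.
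\end{proof}

\section{Concluding remarks}\label{sec:concl}

Under the positional semantics, the grand coalition differs from all other coalitions: it can single out one successor state. Together with one more goal, this lets a formula constrain every path of a given shape. Without it, a lottery can hide the choice of successor, and each false formula can be refuted in its own part of the model.

The classification concerns degrees of unsolvability. We have not determined the computational complexity of the problem in Theorem~\ref{thm:dec}. The bricks in its proof are also very large, and we do not know whether formulae that omit the grand coalition have the finite, or even the countable, model property.

\end{document}
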